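# Oracle Confidence Intervals for Causal Effects with Invalid Instruments in High Dimensions: Sharp Conditions for Plurality Voting

Claude

*Autonomous unpublished manuscript*

**Summary.** The plurality rule identifies a causal effect without knowledge of which instruments are valid. In fixed dimension, voting among the instruments gives a confidence interval as short as that of an oracle who knows the valid set. When instruments and covariates outnumber the $n$ observations, the theorem of Guo, Kang, Cai and Small (2018) loses this property and covers fewer than $n^{1/3}$ relevant instruments. We construct an interval, computed by convex programming, that has asymptotically exact coverage and at most oracle length in high dimensions. With $p_z$ candidate instruments and $p$ regressors in all, it allows $o(n/\log p_z)$ strong instruments, non-Gaussian errors and a dense precision matrix. The only square-root sparsity condition is $k\log p=o(\sqrt n)$, where $k$ counts the controls in the outcome equation, and this condition is necessary. We also find the instrument strength at which a vote becomes reliable. If $K$ controls enter either equation and the valid instruments win by $m$ votes, the critical order is $\sqrt{\log p_z/n}+K\log p/(n\sqrt m)$.

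## 1. Introduction

### 1.1. Motivation: Invalid Instruments among Many Covariates

An instrumental variables (IV) study often has many candidate instruments, some of which affect the outcome directly or share an unmeasured cause with it. Adjusting for a rich set of covariates repairs some candidates but seldom all. In Mendelian randomization, for instance, hundreds of variants may predict the exposure, an unknown fraction are pleiotropic, and the controls may outnumber the subjects.

Guo et al. [2018] treat this problem by two-stage hard thresholding (TSHT) with voting. Each instrument suggests a value for the effect, and the largest group of agreeing instruments is declared valid. Their Theorem 2 shows that, in fixed dimension, the resulting interval matches two-stage least squares (TSLS) with the valid set known. Their Theorem 3 gives coverage in high dimensions, for normal errors, if

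$$\sqrt{s_{z1}}\;s_{\max}\log p=o(\sqrt n). \tag{1}$$

Here $s_{z1}$ is the number of relevant instruments and $s_{\max}\ge s_{z1}$ is the largest sparsity among the four coefficient vectors of the model. Condition (1) forces $s_{z1}=o(n^{1/3})$, and the interval need not have oracle length. We ask whether oracle length is attainable in high dimensions, and how much of (1) is needed.

### 1.2. Prior Work

Kang et al. [2016] study identification when a majority of instruments are valid. Under the weaker plurality rule, Windmeijer et al. [2021] select instruments through overlapping confidence intervals, and Burman et al. [2026] prove a central limit theorem for a smoothed mode. Both keep the number of instruments fixed. Lin et al. [2024] allow many weak instruments, with fewer regressors than observations. Fan and Wu [2020] allow high dimensional instruments but rely on selecting all nonzero coefficients correctly.

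Guo [2023] and Mei et al. [2026] construct intervals that remain valid when some invalid instruments are too close to valid to be detected. These intervals give up oracle length in exchange. We keep a separation condition and aim for oracle length.

For valid instruments and high dimensional controls, see Chernozhukov et al. [2015]; Fan et al. [2022] test validity in that setting. In ordinary regression, Ren et al. [2015] and Cai and Guo [2017] show that $k$ undetectable coefficients cause an unavoidable error of order $k\log p/n$. We know of no published result that gives oracle length under the plurality rule when $p>n$ and covariate effects can be undetectable, or that determines when a vote can succeed there.

### 1.3. Our Contributions

First, we obtain oracle length in high dimensions (Theorem 2). Second, the same theorem replaces (1) by a square-root condition on the controls in the outcome equation alone. The numbers of relevant and of invalid instruments may be almost linear in $n$. Normal errors, a global strength condition and pairwise separation among invalid instruments are no longer required.

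Third, we determine up to constants the strength that voting requires (Theorems 1 and 3). Undetectable covariates in the exposure equation can hide an instrument's relevance and so change the winner, even if no covariate enters the outcome equation. They cannot distort many instruments fully at once, however, and a margin of $m$ votes divides their contribution by exactly the order $\sqrt m$.

Section 2 gives the model, Section 3 the procedure and Section 4 the theorems. Section 5 discusses limitations. All proofs are in Sections A and B.

## 2. Model

We observe i.i.d. $(Y_i,D_i,W_{i\cdot})$, $i=1,\dots,n$. The vector $W_{i\cdot}=(Z_{i\cdot},X_{i\cdot})\in\mathbb R^p$ holds $p_z$ candidate instruments and $p_x$ covariates, and $\Sigma=E(W_{i\cdot}W_{i\cdot}^{\mathsf T})$. For a vector $x$, $x_T$ is its restriction to $T$, padded with zeros when convenient. For a matrix, $B_j$ is row $j$, $B_T$ restricts the rows, and $\|B\|_2$ is the Frobenius norm. The symbol $\triangle$ denotes symmetric difference, and $\|U\|_{\psi_2}=\inf\{t>0:E\exp(U^2/t^2)\le2\}$.

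Fix a sequence $\ell\to\infty$ with $\ell\ge\log p_z$, and put $L=\max(\ell,\log p)$ and $\lambda=\sqrt{L/n}$. If $p_z\to\infty$ one can take $\ell=\log p_z$ and $L=\log p$. Give each instrument the weight $\omega_j=\sqrt{\ell/n}$ and each covariate the weight $\omega_j=\lambda$. Write $\|x\|_\omega=\sum_j\omega_j|x_j|$ and $\|B\|_\omega=\sum_j\omega_j\|B_j\|_2$.

### 2.1. Models and Instrumental Variables Assumptions

The model is that of Guo et al. [2018]:

$$Y_i=D_i\beta+W_{i\cdot}^{\mathsf T}\theta+e_i,\qquad D_i=W_{i\cdot}^{\mathsf T}g+v_i, \tag{2}$$

with $E(e_i\mid W_{i\cdot})=E(v_i\mid W_{i\cdot})=0$ and $\mathrm{Var}(e_i\mid W_{i\cdot})=\sigma^2$. The two errors may be correlated. Split $\theta=(\pi,\phi)$ and $g=(\gamma,\psi)$ into instrument and covariate parts. The reduced form of $(Y,D)$ has the $p\times2$ coefficient matrix $B=(\theta+\beta g,\ g)$. Its instrument rows are $(\Gamma_j,\gamma_j)$, where $\Gamma=\pi+\beta\gamma$.

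For a *resolution* $\tau>0$, define the strong instruments and the strong valid instruments by

$$\mathcal S=\{j\le p_z:|\gamma_j|>\tau\},\qquad \mathcal V=\{j\in\mathcal S:\pi_j=0\}.$$

All regressors outside $\mathcal S$ are called *controls*. They comprise the covariates and the weak or irrelevant instruments, which may be invalid. Fix a constant $M\ge3$.

**(C1) Regularity.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|x^{\mathsf T}W_{i\cdot}\|_{\psi_2}\le M\|x\|_2$ for all $x$. Given $W_{i\cdot}$, both errors have $\psi_2$-norm at most $M$. Also $\sigma^2\ge1/M$ and $|\beta|\le M$.

**(C2) Sparsity.** $|\mathcal S|\le s$. At most $K$ controls have $B_j\ne0$, and at most $k$ controls have $\theta_j\ne0$.

**(C3) Individual strength.** $|\gamma_j|\ge\delta$ for $j\in\mathcal S$.

Except for $M$, these quantities may depend on $n$. We assume throughout that

$$K\ge\max(k,1),\qquad \delta\ge4\tau,\qquad \epsilon_n:=(s\ell+KL)/n\to0. \tag{3}$$

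There is no lower bound on the nonzero coefficients of the controls and no sparsity assumption on $\Sigma^{-1}$. Our benchmark is the oracle TSLS variance in Theorem 2 of Guo et al. [2018]:

$$\mathrm{Var}_{\rm or}=\frac{\sigma^2}{\gamma_{\mathcal V}^{\mathsf T}\big(\Sigma_{\mathcal V\mathcal V}-\Sigma_{\mathcal V\mathcal V^c}\Sigma_{\mathcal V^c\mathcal V^c}^{-1}\Sigma_{\mathcal V^c\mathcal V}\big)\gamma_{\mathcal V}}. \tag{4}$$

### 2.2. Identification at a Finite Resolution

Instrument $j\in\mathcal S$ suggests the effect $\beta_j=\Gamma_j/\gamma_j$. The strong instruments compatible with a value $b$ form the group

$$\mathcal G(b)=\{j\in\mathcal S:|\Gamma_j-b\gamma_j|\le2\tau(1+|b|)\}.$$

**(C4) Plurality with margin $m$.** Here $m\ge1$ is an integer, $|\mathcal V|\ge m$, and for every $b\in\mathbb R$ either $\mathcal G(b)\subseteq\mathcal V$ or $|\mathcal G(b)|\le|\mathcal V|-m$.

For $m=1$ this is a variant of the finite-sample plurality rule of Guo [2023]. If $j\in\mathcal G(b)$, then $|b-\beta_j|\le2\tau(1+|b|)/\delta\le(1+|b|)/2$, so $1+|b|\le2(1+|\beta_j|)$. Therefore

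$$j\in\mathcal G(b)\quad\Longrightarrow\quad|b-\beta_j|\le4\tau(1+|\beta_j|)/\delta. \tag{5}$$

If distinct ratios differ by more than $8\tau(1+\max_j|\beta_j|)/\delta$, then all members of a group share one ratio. In that case the ordinary plurality rule implies (C4) with $m=1$. Condition (C4) itself lets invalid ratios be arbitrarily close to each other.

Let $\mathcal M_m$ be the class of laws satisfying (2) and (C1)–(C4). The critical resolution will be

$$\tau_m=\sqrt{\frac{\ell}{n}}+\frac{KL}{n\sqrt m}. \tag{6}$$

## 3. Confidence Interval Estimation via Screening and Voting

Split the sample into two halves and each half into two quarters. Sections 3.1–3.3 use one half, the *training half*. Section 3.4 uses the other half, and the roles are then exchanged.

On a subsample of size $N$, the symbols $Y,D,W$ denote its data and $R=(Y,D)$. We write $\langle y,y'\rangle_N=y^{\mathsf T}y'/N$ and $\|y\|_N=\|y\|_2/\sqrt N$. The tuning constants $A_1,\dots,A_4$ depend only on $M$ and are specified in the proofs. Let $t_n=\lceil\log_2n\rceil$. Ties are broken by a fixed measurable rule, and undefined ratios are set to zero.

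### 3.1. Screening the Reduced Form

On the first training quarter, start from $T_0=\emptyset$ and compute, for $t=1,\dots,t_n$,

$$\tilde B^t\in\arg\min_{B'}\Big\{\|R-WB'\|_N^2+2A_1\|B'_{T_{t-1}^c}\|_\omega\Big\},\qquad T_t=\{j:\|\tilde B_j^t\|_2>A_2\omega_j\}. \tag{7}$$

Put $\tilde T=T_{t_n}$. This set need not equal the support of $B$. The iteration makes its errors depend on $K$ and not on $s$.

### 3.2. Estimating the Instrument Coefficients

For a set $T$, define

$$F_T(x)=\|Wx\|_N^2+2A_3\|x_{T^c}\|_\omega. \tag{8}$$

Choose an integer $r\ge1$. Let $\mathcal A_r$ be the set of vectors with entries $\pm r^{-1/2}$ on $r$ instruments and zero elsewhere. On the second training quarter, for each $a\in\mathcal A_r$, minimize $F_T(x)$ subject to $a^{\mathsf T}x=1$, with $T=\tilde T\cup\mathrm{supp}(a)$. Let $u=Wx$ at the minimizer, and estimate the contrast $a^{\mathsf T}B$ by

$$\big(\hat\Gamma(a),\hat\gamma(a)\big)=u^{\mathsf T}R\big/u^{\mathsf T}Wa.$$

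Combine the contrasts through the linear program

$$\hat\gamma\in\arg\min_{y\in\mathbb R^{p_z}}\ \max_{a\in\mathcal A_r}|a^{\mathsf T}y-\hat\gamma(a)|, \tag{9}$$

and define $\hat\Gamma$ likewise. For $r=1$, which is the choice used for the oracle interval, (9) just returns the coordinatewise estimates.

### 3.3. Hard Thresholding and Plurality Voting

Set

$$\hat{\mathcal S}=\{j\le p_z:|\hat\gamma_j|>2\tau\},\qquad\hat{\mathcal G}(b)=\{j\in\hat{\mathcal S}:|\hat\Gamma_j-b\hat\gamma_j|\le\tau(1+|b|)\}. \tag{10}$$

Let $\hat b$ maximize $|\hat{\mathcal G}(b)|$, and put $\hat{\mathcal V}=\hat{\mathcal G}(\hat b)$. Each instrument votes for an interval of values of $b$, so $\hat b$ is found by sorting endpoints.

### 3.4. Point Estimate, Standard Error, and Confidence Interval

Put $\hat T=\tilde T\cup\hat{\mathcal S}$ and $\hat a=\hat\gamma_{\hat{\mathcal V}}/\|\hat\gamma_{\hat{\mathcal V}}\|_2$. On the other half, minimize $F_{\hat T}(x)$ subject to $x_{\hat{\mathcal V}}=\hat a_{\hat{\mathcal V}}$, and use $u=Wx$ as a single instrument. For $|b|\le M$ define

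$$\hat\theta(b)\in\arg\min_\vartheta\Big\{\|Y-bD-W\vartheta\|_N^2+2A_4\|\vartheta_{\hat T^c}\|_\omega\Big\},\qquad H(b)=\frac{u^{\mathsf T}\{Y-W\hat\theta(b)_{\hat T^c}\}}{u^{\mathsf T}D}. \tag{11}$$

Start at $b_0=0$ and let $b_t$ be the point of $[-M,M]$ nearest to $H(b_{t-1})$. The output of half $h\in\{1,2\}$ is

$$\hat\beta_h=H(b_{t_n}),\qquad\hat\sigma_h=\|Y-b_{t_n}D-W\hat\theta(b_{t_n})\|_N,\qquad\widehat{\rm se}_h=\hat\sigma_h\|u\|_2/|u^{\mathsf T}D|.$$

With $\hat\beta=(\hat\beta_1+\hat\beta_2)/2$ and $\widehat{\rm se}=(\widehat{\rm se}_1^2+\widehat{\rm se}_2^2)^{1/2}/2$, the confidence interval is

$$\big(\hat\beta-z_{1-\alpha/2}\,\widehat{\rm se},\ \ \hat\beta+z_{1-\alpha/2}\,\widehat{\rm se}\big). \tag{12}$$

For $r=1$ it requires $O(p_z+\log n)$ convex programs of polynomial size.

### 3.5. Comparison to Other Methods

TSHT debiases each instrument separately, and adding up the remainders produces the factor $\sqrt{s_{z1}}$ in (1). It also replaces the TSLS weight matrix by the identity. Our single instrument incurs one remainder and is exactly orthogonal to the strong invalid instruments. The constraint on $x_{\hat{\mathcal V}}$ supplies the efficient weighting without estimating $\Sigma^{-1}$. Iterating (11) removes the bias due to controls that enter only the exposure equation.

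Several ingredients come from earlier work:

- Step (7) is a grouped form of the multi-stage relaxation of Zhang [2010].
- Lasso residuals were used as scores by Zhang and Zhang [2014], and were combined with exact projection on screened variables by Li et al. [2021].
- Javanmard and Montanari [2014] bound the variance of a debiased coefficient without a sparse precision matrix; see also van de Geer [2019].
- Program (9) is a polyhedral estimate in the sense of Juditsky and Nemirovski [2020].
- The vote (10) follows Windmeijer et al. [2021] and Guo [2023].
- Sample splitting follows Angrist and Krueger [1995] and Chernozhukov et al. [2018].

## 4. Theoretical Results

In Theorems 1 and 2, all stochastic statements hold uniformly over the stated class.

### 4.1. Voting in High Dimensional Setting

**Theorem 1.** *There is a constant $C_0$, depending only on $M$, with the following property. Suppose $\tau\ge C_0\tau_m$ and $r=\lceil m/4\rceil$. Over $\mathcal M_m$, with probability tending to one,*

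$$|\hat{\mathcal S}\triangle\mathcal S|<m,\qquad|\hat{\mathcal V}\triangle\mathcal V|<m,\qquad|\hat b-\beta|\le4(1+M)\tau/\delta. \tag{13}$$

For $m=1$ both sets are recovered exactly. For any $m$, the effect is estimated consistently if $\tau/\delta\to0$.

### 4.2. Oracle Inference in High Dimensional Setting

The next theorem is our main result.

**Theorem 2.** *Suppose $\tau\ge C_0\tau_1$, $KL/n=o(\delta)$ and $r=1$. Over $\mathcal M_1$,*

$$\|\gamma_{\mathcal V}\|_2\,|\hat\beta-\beta|=O_P\big(n^{-1/2}+kL/n\big). \tag{14}$$

*If also $kL=o(\sqrt n)$, then*

$$\frac{\hat\beta-\beta}{\widehat{\rm se}}\xrightarrow{d}N(0,1),\qquad n\,\widehat{\rm se}^{\,2}\le\{1+o_P(1)\}\,\mathrm{Var}_{\rm or}. \tag{15}$$

*Thus (12) has asymptotic coverage $1-\alpha$ and is asymptotically no longer than the oracle TSLS interval.*

To compare with Guo et al. [2018], let $s_{z1}=\|\gamma\|_0$ and $\delta_{\min}=\min_{\gamma_j\ne0}|\gamma_j|$, and count as controls all regressors other than the relevant instruments.

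**Corollary 1.** *Assume (C1), $p_z\to\infty$, the ordinary plurality rule, and $\delta_{\min}\gg\sqrt{\log p_z/n}$. Assume that distinct ratios $\beta_j$ differ by more than $16C_0(1+\max_j|\beta_j|)\,\delta_{\min}^{-1}\sqrt{\log p_z/n}$. If*

$$s_{z1}\log p_z=o(n),\qquad K\log p\le\sqrt{n\log p_z},\qquad k\log p=o(\sqrt n),$$

*then (15) holds with $\ell=\log p_z$ and $\tau=2C_0\sqrt{\ell/n}$.*

The plurality, strength and separation hypotheses are their (IN1-P), (IN2) and (IN3), except for the value of the constant in (IN3). Their global strength condition (R3) is not needed. Condition (1) implies all three displayed conditions, since one can take $k\le K\le3s_{\max}$.

If $E(D_i^2)$ is bounded, then so is $s_{z1}\delta_{\min}^2$. The first displayed condition then follows from the strength hypothesis, and the relevant instruments need no separate sparsity assumption.

As an example of Theorem 2, let $p_z=p_x=n^2$, with $n^{0.9}$ relevant instruments of strength $n^{-0.45}$. Let 40% be valid, and let the others split equally between the ratios $\beta+1$ and $\beta+2$. Oracle inference holds with $K=n^{0.54}$ and $k=n^{0.49}$, although (1) fails by a polynomial factor.

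### 4.3. Necessity of the Conditions

**Theorem 3.** *Fix $\nu\in(0,1/2)$. Suppose $p_z,p_x\to\infty$, $\ell=O(\log p_z)$, $L=O(\log p_x)$, $K\le p_x^{1/2-\nu}$, $m\le p_z^{1/2-\nu}$, $s\ge m+2$ and $\delta>16\tau$. There is a constant $c>0$ for which the following hold.*

*(a) If $\delta\le c\tau_1$, every estimator $\tilde{\mathcal V}$ satisfies*
$$\liminf_n\ \sup_{\mathcal M_m}P(\tilde{\mathcal V}\ne\mathcal V)\ge1/2.$$

*(b) If $\delta\le c\tau_m$, every estimator $\tilde\beta$ satisfies*
$$\liminf_n\ \sup_{\mathcal M_m}P(|\tilde\beta-\beta|\ge1/2)\ge1/2.$$
*This holds even for $k=0$.*

*(c) If $KL/n=o(\delta)$, every estimator $\tilde\beta$ satisfies*
$$\liminf_n\ \sup_{\mathcal M_m}P\big(\|\gamma_{\mathcal V}\|_2|\tilde\beta-\beta|\ge ckL/n\big)\ge1/2.$$
*Moreover, no estimator and standard error satisfy (15) uniformly over $\mathcal M_m$ unless $kL=o(\sqrt n)$.*

In this range of dimensions, therefore, $\tau_1$ is the critical order for exact selection and $\tau_m$ is the critical order for consistent estimation. Under the other hypotheses of Theorem 2, oracle inference in the sense of (15) is possible if and only if $kL=o(\sqrt n)$.

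Part (c) adapts the regression lower bounds of Ren et al. [2015] and Cai and Guo [2017]. Parts (a) and (b) use the same kind of mixture to hide votes. In (b) this turns a vanishing error in the exposure equation into an error of constant size in the causal effect.

## 5. Conclusion and Discussion

High dimensionality need not cost the oracle property of plurality voting. Controls in the outcome equation limit the precision of the final estimate, controls in either equation limit the reliability of the vote, and strong instruments can be almost as numerous as the observations.

The results have three limitations. First, the tuning uses a known bound $M$ and a resolution $\tau$. The constants have not been optimized or studied numerically. Second, (C4) excludes strong instruments that are invalid by an undetectable amount; for those, intervals such as that of Guo [2023] remain appropriate. Third, for resolutions between $\tau_m$ and $\tau_1$ we prove only (13), and program (9) has polynomial size only for bounded $r$. We do not know whether $\tau_m$ is attainable in polynomial time for large $m$.

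## A. Supplementary Materials: Proofs of Theorems

### A.1. Notations and Preliminary Lemmas

We argue along an arbitrary sequence of laws in the class, with $n$ large, which gives uniformity. Outside Section A.5, the constants $c,C>0$ depend only on $M$. Put $w(T)=\sum_{j\in T}\omega_j^2$, so that $\|x_T\|_\omega\le\sqrt{w(T)}\|x\|_2$. Call $T$ *light* if $w(T)\le4\epsilon_n$. Let $\mathcal E=R-WB=(e+\beta v,v)$.

Suppose $y$ is determined by the design and by observations outside the current subsample. Conditionally on these, the sub-Gaussian tail bound gives

$$P\big(|\langle y,e\rangle_N|>t\|y\|_N\big)\le2\exp(-cnt^2). \tag{16}$$

For $t\ge1$ we have $\sum_j\exp(-tn\omega_j^2)\le2e^{-(t-1)\ell}$. Hence, for any such vectors $y_1,\dots,y_p$, with probability tending to one,

$$|\langle y_j,e\rangle_N|\le C\omega_j\|y_j\|_N\quad\text{for all }j. \tag{17}$$

Both bounds also hold for $v$ and $e+\beta v$. The lemmas below are proved in Section B.

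**Lemma 1.** *There are a constant $C_1$ and a deterministic sequence $\eta_n\to0$ such that the following holds with probability tending to one. On every quarter, every half, and every half with one observation deleted, for all $x$ and all light $T$,*

$$\big|\|Wx\|_N-\|\Sigma^{1/2}x\|_2\big|\le C_1\|x_{T^c}\|_\omega+\eta_n\|x\|_2. \tag{18}$$

We work on this event, which depends only on the design. On it,

$$\frac{\|x\|_2}{2\sqrt M}-C_1\|x_{T^c}\|_\omega\le\|Wx\|_N\le2\sqrt M\|x\|_2+C_1\|x_{T^c}\|_\omega. \tag{19}$$

**Lemma 2.** *Let $A_1$ be large enough and $A_2=16MA_1$. If $\delta\ge(A_1+2A_2)\sqrt{\ell/n}$, then with probability tending to one,*

$$w(\tilde T\cup\mathcal S)\le3\epsilon_n,\qquad\|B_{\tilde T^c}\|_2^2+\|B_{\tilde T^c}\|_\omega\le CK\lambda^2. \tag{20}$$

**Lemma 3.** *Let $A_3\ge8M^{3/2}C_1$, let $T$ be light, and let $a$ be a unit vector supported in a set $V\subseteq T$. Let $x$ minimize $F_T$ subject to either* (I) *$a^{\mathsf T}x=1$ or* (II) *$x_V=a_V$. Put $u=Wx$, $q=\|u\|_N^2$ and $\kappa=\langle u,Wa\rangle_N$. On the event (18):*

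*(i) $1/(16M)\le q\le\kappa\le4M$ and $\|x\|_2\le5M$.*

*(ii) $|\langle u,W_{\cdot j}\rangle_N|\le A_3\omega_j$ for $j\notin T$. Under* (I), *$\langle u,W_{\cdot j}\rangle_N=\kappa a_j$ for $j\in T$. Under* (II), *$\langle u,W_{\cdot j}\rangle_N=0$ for $j\in T\setminus V$.*

*(iii) $\kappa/\sqrt q\ge\|\Sigma^{1/2}x\|_2-5M\eta_n$.*

### A.2. Proof of Theorem 1

Take $C_0\ge A_1+2A_2$, so that Lemma 2 applies. Since $r\le m\le s$, the set $T=\tilde T\cup\mathrm{supp}(a)$ is light for every $a\in\mathcal A_r$. Lemma 3(ii) gives

$$\big(\hat\Gamma(a),\hat\gamma(a)\big)-a^{\mathsf T}B=\kappa^{-1}\sum_{j\notin T}\langle u,W_{\cdot j}\rangle_NB_j+\kappa^{-1}\langle u,\mathcal E\rangle_N. \tag{21}$$

By Lemma 3 and (20), the first term has norm at most $C\|B_{\tilde T^c}\|_\omega\le CK\lambda^2$. This bound does not grow with $r$.

The vector $u$ depends only on the first quarter and on the design of the second. Since $|\mathcal A_r|\le(2p_z)^r$, (16) bounds the second term by $C\sqrt{r\ell/n}$ for all $a$, with probability tending to one.

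Comparing $\hat\gamma$ with $\gamma$ in (9) now yields

$$\max_{a\in\mathcal A_r}|a^{\mathsf T}(\hat\gamma-\gamma)|\le C\big(K\lambda^2+\sqrt{r\ell/n}\big)=C\sqrt r\,\tau_r.$$

The left side is $r^{-1/2}$ times the sum of the $r$ largest values of $|\hat\gamma_j-\gamma_j|$. So the $r$th largest is at most $C\tau_r\le2C\tau_m$, which is at most $\tau$ if $C_0$ is large. The same holds for $\hat\Gamma$. Consequently the set $\mathcal B$ of instruments at which either error exceeds $\tau$ satisfies $2|\mathcal B|\le4(r-1)<m$.

Because $\delta\ge4\tau$, the sets $\hat{\mathcal S}$ and $\mathcal S$ agree outside $\mathcal B$. The triangle inequality gives

$$\mathcal V\setminus\mathcal B\subseteq\hat{\mathcal G}(\beta),\qquad\hat{\mathcal G}(b)\setminus\mathcal B\subseteq\mathcal G(b)\quad\text{for all }b.$$

Hence $|\hat{\mathcal V}|\ge|\mathcal V\setminus\mathcal B|$ and $|\mathcal G(\hat b)|\ge|\mathcal V|-2|\mathcal B|>|\mathcal V|-m\ge0$. By (C4), $\mathcal G(\hat b)$ is a nonempty subset of $\mathcal V$, and (5) gives the bound on $\hat b$.

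It also follows that $\hat{\mathcal V}\setminus\mathcal V\subseteq\mathcal B\setminus\mathcal V$. Thus

$$|\mathcal V\setminus\hat{\mathcal V}|=|\mathcal V|-|\hat{\mathcal V}|+|\hat{\mathcal V}\setminus\mathcal V|\le|\mathcal V\cap\mathcal B|+|\mathcal B\setminus\mathcal V|=|\mathcal B|,$$

and $|\hat{\mathcal V}\triangle\mathcal V|\le2|\mathcal B|<m$. ∎

### A.3. Proof of Theorem 2

Fix one choice of training half. By Theorem 1 and Lemma 2 we may assume that $\hat{\mathcal S}=\mathcal S$, $\hat{\mathcal V}=\mathcal V$ and (20) holds. These events depend only on the training half. In particular $\hat T$ is light. Put $G=\|\gamma_{\mathcal V}\|_2$ and $a=\gamma_{\mathcal V}/G$.

For $r=1$, the noise term in (21) has conditional second moment at most $C/n$. Therefore

$$\|\hat\gamma_{\mathcal V}-\gamma_{\mathcal V}\|_2=O_P\big\{|\mathcal V|^{1/2}(n^{-1/2}+K\lambda^2)\big\}.$$

Now $G\ge|\mathcal V|^{1/2}\delta$, and $n^{-1/2}+K\lambda^2=o(\delta)$ by $\ell\to\infty$ and the hypothesis. Hence $\|\hat a-a\|_2=o_P(1)$.

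On the other half, let $x^0$ minimize $F_{\mathcal S}$ subject to $x_{\mathcal V}=a_{\mathcal V}$. Let $u^0,q^0,\kappa^0$ be the corresponding quantities of Lemma 3. They depend on the design alone. Let $\Pi$ project onto the orthogonal complement of the columns $W_{\cdot j}$, $j\in\hat T$. We use two further lemmas.

**Lemma 4.** *$\|u-u^0\|_N=o_P(1)$ and $\max_i|u_i^0|=O_P(\sqrt{\log n})$.*

**Lemma 5.** *Let $A_4$ be large enough. Put $\Delta(b)=\{\hat\theta(b)-\theta\}_{\hat T^c}$ and $\hat e(b)=Y-bD-W\hat\theta(b)$. With probability tending to one, for all $|b|\le M$,*

$$\|\Delta(b)\|_\omega+\big\|\hat e(b)-\Pi\{e+(\beta-b)v\}\big\|_N^2\le C\lambda^2\{k+K(b-\beta)^2\}.$$

*The denominator.* By Lemma 3(ii), $u$ is orthogonal to the columns in $\hat T\setminus\mathcal V$, so

$$\langle u,D\rangle_N=G\langle u,Wa\rangle_N+\langle u,Wg_{\hat T^c}\rangle_N+\langle u,v\rangle_N.$$

The second term is at most $A_3\|g_{\hat T^c}\|_\omega\le CK\lambda^2=o(G)$ in absolute value. The third is $O_P(n^{-1/2})=o_P(G)$. By Lemma 4,

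$$\langle u,D\rangle_N=G\kappa^0\{1+o_P(1)\}. \tag{22}$$

*The iteration.* Put $\xi=\langle u,e\rangle_N/\langle u,D\rangle_N=O_P(n^{-1/2}/G)$. The same orthogonality and $\theta_{\mathcal V}=0$ give

$$H(b)-\beta=\xi-\langle u,W\Delta(b)\rangle_N/\langle u,D\rangle_N.$$

Apply Lemma 3(ii), Lemma 5, (22) and $(b-\beta)^2\le2M|b-\beta|$. With probability tending to one, for all $|b|\le M$,

$$|H(b)-\beta-\xi|\le\varrho_1+\varrho_2|b-\beta|,\qquad\varrho_1=Ck\lambda^2/G,\quad\varrho_2=CK\lambda^2/G.$$

Both $\varrho_1$ and $\varrho_2$ tend to zero. Projection onto $[-M,M]$ cannot increase the distance to $\beta$, so $|b_t-\beta|\le|\xi|+\varrho_1+|b_{t-1}-\beta|/2$. It follows that

$$|b_{t_n}-\beta|\le2|\xi|+2\varrho_1+M/n=o_P(1).$$

One more application of $H$ gives $G|\hat\beta_h-\beta-\xi|=O_P(k\lambda^2)+o_P(n^{-1/2})$.

Given the training half and the design, $\langle u-u^0,e\rangle_N$ is centered with variance $\sigma^2\|u-u^0\|_N^2/N$. It is therefore $o_P(n^{-1/2})$. With (22), we obtain

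$$G(\hat\beta_h-\beta)=\langle u^0,e\rangle_N/\kappa^0+O_P(k\lambda^2)+o_P(n^{-1/2}). \tag{23}$$

This proves (14).

*Normality.* Suppose $kL=o(\sqrt n)$, and index the quantities of each half by $h$. Averaging (23) gives

$$G(\hat\beta-\beta)=\sum_{i=1}^nc_ie_i+o_P(n^{-1/2}),\qquad c_i=\frac{u^0_{h,i}}{2N_h\kappa_h^0}\quad\text{for $i$ in half }h.$$

The weights depend only on the design. Lemmas 3 and 4 give $\sum_ic_i^2\asymp1/n$ and $\max_i|c_i|=O_P(\sqrt{\log n}/n)$. Given the design, the $e_i$ are independent and centered, with variance $\sigma^2\ge1/M$ and bounded third moments. The Berry–Esseen theorem gives $(\hat\beta-\beta)/\varsigma\xrightarrow{d}N(0,1)$, where

$$\varsigma^2=\frac{\sigma^2}{4G^2}\sum_{h=1}^2\frac{q_h^0}{N_h(\kappa_h^0)^2}.$$

*The standard error.* Since $|\hat T|\le nw(\hat T)/\ell=o(n)$, the conditional mean of $\|e-\Pi e\|_N^2$ tends to zero. Also $\|e\|_N^2=\sigma^2+o_P(1)$ and $\|v\|_N=O_P(1)$. Lemma 5 and $b_{t_n}-\beta=o_P(1)$ then give $\hat\sigma_h/\sigma\to1$ in probability. By (22) and Lemma 4, $\widehat{\rm se}/\varsigma\to1$ in probability.

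Finally, let $J=\min\{x^{\mathsf T}\Sigma x:x_{\mathcal V}=a_{\mathcal V}\}\ge1/M$. By the Schur complement formula, $\mathrm{Var}_{\rm or}=\sigma^2/(G^2J)$. Lemma 3(iii) gives $(\kappa_h^0)^2/q_h^0\ge J-o(1)$. Since $N_h/n\to1/2$, we get $n\varsigma^2\le\{1+o(1)\}\mathrm{Var}_{\rm or}$. ∎

### A.4. Proof of Corollary 1

Take $\delta=\delta_{\min}$ and $s=s_{z1}$. For large $n$, $\delta\ge4\tau$ and $\mathcal S$ is the set of relevant instruments. The bound on $K$ reads $KL/n\le\sqrt{\ell/n}$. Together with $s\ell=o(n)$, it gives (3), $\tau\ge C_0\tau_1$ and $KL/n=o(\delta)$. Distinct ratios differ by more than $8\tau(1+\max_j|\beta_j|)/\delta$, so (5) gives (C4) with $m=1$. Apply Theorem 2. ∎

### A.5. Proof of Theorem 3

**Lemma 6.** *Let $O_i$ be i.i.d., and let $\chi_i$ be a fixed function of $O_i$ that is centered normal with variance at most 2. Independently, let $U_i\sim N(0,I_d)$ be i.i.d. Let $P_f$ be the law of $(O_i,U_i+\chi_if)_{i\le n}$. Suppose $d\to\infty$, $1\le d_0=O(d^{1/2-\nu})$ and $d_0\log d=o(n)$. There is a prior on vectors $f$ with exactly $d_0$ nonzero entries, each equal to $\{\nu\log d/(4n)\}^{1/2}$, such that the total variation distance between the mixture of the $P_f$ and $P_0$ tends to zero.*

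We use the lemma in two ways. Start with a Gaussian base model in which $W_{i\cdot}\sim N(0,I_p)$ is independent of the errors, and drop the index $i$. Let $\zeta$ be a linear combination of the errors with variance one. Neither modification changes $Y$ or $D$.

*Modification I.* For a unit vector $a\in\mathbb R^{p_z}$, replace $X$ by $X'=X+(\zeta-a^{\mathsf T}Z)f$. Since $X'+fa^{\mathsf T}Z=X+\zeta f$, Gaussian regression gives

$$\zeta=t\,a^{\mathsf T}Z+\frac{f^{\mathsf T}X'}{1+\|f\|_2^2}+\zeta',\qquad t=\frac{\|f\|_2^2}{1+\|f\|_2^2}\asymp\frac{d_0L}{n}. \tag{24}$$

*Modification II.* Let $U$ be the block of instruments that enter neither base equation, and replace it by $U'=U+\zeta f$. Then

$$\zeta=\frac{f^{\mathsf T}U'}{1+\|f\|_2^2}+\zeta'. \tag{25}$$

In our applications the block has $p_z\{1-o(1)\}$ members, so the $d_0$ nonzero coefficients in (25) are of order $\sqrt{\ell/n}$.

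In both cases $\zeta'$ is independent of the new regressors and has variance $1-o(1)$. Any error component independent of $\zeta$ remains independent of the regressors. Their covariance tends to $I_p$ in operator norm, because $\|f\|_2\to0$.

In the base models below, $(Y,D)$ does not involve the replaced block, and $\zeta$ is a function of the remaining observed variables. Lemma 6 therefore applies, and each mixture is asymptotically indistinguishable from its base law. All the laws constructed satisfy (C1), since $M\ge3$.

*Proof of (a).* Take the base law

$$D=\delta\sum_{j\le m}Z_j+v,\qquad Y=e, \tag{26}$$

with independent standard normal errors. It lies in $\mathcal M_m$ and has $\mathcal V=\{1,\dots,m\}$. Let $\zeta=v$.

If $KL/n\ge\sqrt{\ell/n}$, use Modification I with $d_0=K$ and with $a$ the $(m+1)$th coordinate vector. Otherwise use Modification II with $d_0=1$. Either way, one more instrument acquires strength of order $\tau_1$, which is at least $\delta$ if $c$ is small. The outcome equation is unchanged, so each modified law lies in $\mathcal M_m$ and has $|\mathcal V|=m+1$.

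The event $\tilde{\mathcal V}=\{1,\dots,m\}$ has asymptotically the same probability under the base law and the mixture. This proves (a).

*Proof of (b).* Take the base law

$$D=Z_1+Z_2+v,\qquad Y=Z_2+\varepsilon,$$

with independent standard normal errors. Here the vote is tied between the ratios 0 and 1. For either $\beta\in\{0,1\}$,

$$Y=\beta D-\beta Z_1+(1-\beta)Z_2+e,\qquad e=\varepsilon-\beta v.$$

Write $v=\rho_\beta e+\mu_\beta\zeta$, with $\zeta$ standard normal and independent of $e$. Then $\mu_0=1$ and $\mu_1=2^{-1/2}$.

If $KL/(n\sqrt m)\ge\sqrt{\ell/n}$, use Modification I with $d_0=K$ and $a_j=m^{-1/2}$ for $3\le j\le m+2$. Otherwise use Modification II with $d_0=m$. The error $e$ stays independent of the regressors, so the displayed outcome equation still holds and contains no controls.

By (24) or (25), exactly $m$ further instruments acquire strength of order $\tau_m$, which is at least $\delta$ if $c$ is small. They are all valid. Also $\delta\le1$ for large $n$. There are now $m+1$ valid strong instruments and one invalid one, with ratios 0 and 1. Since $\delta>16\tau$, (5) gives (C4) with margin $m$.

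We thus have two mixtures supported on $\mathcal M_m$, one with $\beta=0$ and one with $\beta=1$. Both approach the same base law in total variation, which proves (b).

*Proof of (c).* The bound is trivial for $k=0$, so let $k\ge1$. Apply Modification I to (26), with $\zeta=e$, $d_0=k$ and $a_j=m^{-1/2}$ for $j\le m$. With $G=\delta\sqrt m$, (24) becomes

$$Y=\beta'D+\frac{f^{\mathsf T}X'}{1+\|f\|_2^2}+(\zeta'-\beta'v),\qquad\beta'=\frac tG\asymp\frac{kL}{nG}\to0.$$

The exposure equation is unchanged. The modified laws lie in $\mathcal M_m$ and have effect $\beta'$, while the base law has effect 0. This proves the first claim.

If $kL\ne o(\sqrt n)$, then $\beta'\ge c'/(G\sqrt n)$ along a subsequence, for some $c'>0$. Suppose (15) held uniformly. Under the mixture, $P(\tilde\beta\le\beta')\to1/2$. Under the base law $\mathrm{Var}_{\rm or}=G^{-2}$, so this probability has lower limit at least $P\{N(0,1)\le c'/2\}>1/2$. This contradicts Lemma 6. ∎

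## B. Supplementary Materials: Proof of Extra Lemmas

### B.1. Proof of Lemma 1

We use the matrix deviation inequality of Liaw et al. [2017]. Let an $N\times p$ matrix $\Xi$ have independent isotropic rows with sub-Gaussian norm at most $M'$, and let $\mathcal T\subset\mathbb R^p$ be bounded. Then, with probability at least $1-2e^{-t^2}$,

$$\sup_{y\in\mathcal T}\big|\|\Xi y\|_2-\sqrt N\|y\|_2\big|\le CM'^2\Big\{E\sup_{y\in\mathcal T}|z^{\mathsf T}y|+t\sup_{y\in\mathcal T}\|y\|_2\Big\},\qquad z\sim N(0,I_p).$$

Take $\Xi=W\Sigma^{-1/2}$, $M'=M^{3/2}$, $t=n^{1/4}$ and

$$\mathcal T=\{\Sigma^{1/2}x:\|x\|_\omega+n^{-1/4}\|x\|_2\le1\}.$$

The radius of $\mathcal T$ is at most $\sqrt Mn^{1/4}$. The expected supremum is at most $E\max_j|(\Sigma^{1/2}z)_j|/\omega_j$, which is at most $C\sqrt n$ by the Gaussian tail bound and the summation bound preceding (17).

Each subsample has $N\ge n/5$. So, with probability at least $1-2e^{-\sqrt n}$, the left side of (18) is at most $C_1(\|x\|_\omega+n^{-1/4}\|x\|_2)$ for all $x$. Take a union bound over the $n+6$ subsamples, and use $\|x_T\|_\omega\le2\sqrt{\epsilon_n}\|x\|_2$. ∎

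### B.2. Proof of Lemma 2

Let $\mathcal U=\{j:B_j\ne0\}$. Then $\mathcal S\subseteq\mathcal U$, $w(\mathcal U\setminus\mathcal S)\le K\lambda^2$ and $w(\mathcal U)\le\epsilon_n$. By (19), the Gram matrix of the columns in $\mathcal U$ has smallest eigenvalue at least $1/(4M)$, and every column has $\|W_{\cdot j}\|_N\le2\sqrt M$.

Let $B^o$ be the least squares fit on $\mathcal U$. Its residual is orthogonal to the columns in $\mathcal U$. The two quantities below have the form $\langle y_j,\mathcal E\rangle_N$, with $y_j$ determined by the design and $\|y_j\|_N\le2\sqrt M$. By (17), if $A_1$ is large enough, then with probability tending to one,

$$\|B_j^o-B_j\|_2\le A_1\omega_j/2\quad(j\in\mathcal U),\qquad\|\langle W_{\cdot j},R-WB^o\rangle_N\|_2\le A_1\omega_j/2\quad(j\notin\mathcal U).$$

Put $d_t^2=w(\mathcal U\triangle T_t)$, so that $d_0^2\le\epsilon_n$. Suppose inductively that $d_{t-1}^2\le2\epsilon_n$. Write $T=T_{t-1}$ and $\Delta=\tilde B^t-B^o$. Comparing the objective in (7) at $\tilde B^t$ and at $B^o$ gives

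$$\|W\Delta\|_N^2\le A_1\|\Delta_{\mathcal U^c}\|_\omega+2A_1\|\Delta_{\mathcal U\setminus T}\|_\omega-2A_1\|\Delta_{(\mathcal U\cup T)^c}\|_\omega.$$

Hence

$$\|W\Delta\|_N^2+A_1\|\Delta_{(\mathcal U\cup T)^c}\|_\omega\le2A_1\|\Delta_{\mathcal U\triangle T}\|_\omega\le2A_1d_{t-1}\|\Delta\|_2.$$

The set $\mathcal U\cup T$ is light, and the last display shows that $\|\Delta_{(\mathcal U\cup T)^c}\|_\omega=o(1)\|\Delta\|_2$. Applying (18) to both columns of $\Delta$ gives $\|W\Delta\|_N^2\ge\|\Delta\|_2^2/(4M)$. Therefore

$$\|\Delta\|_2\le8MA_1d_{t-1}=A_2d_{t-1}/2.$$

Every $j\in T_t\setminus\mathcal U$ has $\|\Delta_j\|_2>A_2\omega_j$. Every $j\in\mathcal S\setminus T_t$ has $\|\Delta_j\|_2\ge\delta-(A_1+A_2)\omega_j\ge A_2\omega_j$. Thus

$$d_t^2\le w(\mathcal U\setminus\mathcal S)+\|\Delta\|_2^2/A_2^2\le K\lambda^2+d_{t-1}^2/4.$$

This continues the induction and gives $d_t^2\le\frac43K\lambda^2+4^{-t}\epsilon_n$. Since $K\lambda^2\ge1/n$, we have $d_t^2\le2K\lambda^2$ for $t\in\{t_n-1,t_n\}$. The first bound in (20) follows.

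At the last step, each $j\in\mathcal U\setminus\tilde T$ satisfies $\|B_j\|_2\le\|\Delta_j\|_2+(A_1+A_2)\omega_j$. So

$$\|B_{\tilde T^c}\|_2\le\|\Delta\|_2+(A_1+A_2)d_{t_n}\le C\sqrt K\lambda,\qquad\|B_{\tilde T^c}\|_\omega\le d_{t_n}\|B_{\tilde T^c}\|_2\le CK\lambda^2.\qquad∎$$

### B.3. Proof of Lemma 3

Put $\rho=A_3\|x_{T^c}\|_\omega$. For $j\notin T$, the optimality conditions give

$$|\langle u,W_{\cdot j}\rangle_N|\le A_3\omega_j,\qquad x_j\langle u,W_{\cdot j}\rangle_N=-A_3\omega_j|x_j|.$$

Under (I), they also say that $(\langle u,W_{\cdot j}\rangle_N)_{j\in T}$ is a multiple of $a_T$. The multiple is $\kappa$ because $\|a\|_2=1$. Under (II), these inner products vanish on $T\setminus V$. This proves (ii). In both cases,

$$q=\sum_jx_j\langle u,W_{\cdot j}\rangle_N=\kappa-\rho.$$

The vector $a$ is feasible, so $q+2\rho\le\|Wa\|_N^2\le4M$. Hence $q\le\kappa\le4M$ and $C_1\rho/A_3\le1/(4\sqrt M)$. By (19),

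$$\frac{\|x\|_2}{2\sqrt M}\le\sqrt q+\frac1{4\sqrt M}.$$

Every feasible vector has norm at least one, so (i) follows.

Finally, $C_1/A_3\le1/(2\sqrt M)\le1/\sqrt q$. By (18),

$$\|\Sigma^{1/2}x\|_2-5M\eta_n\le\sqrt q+C_1\rho/A_3\le\sqrt q+\rho/\sqrt q=\kappa/\sqrt q.\qquad∎$$

### B.4. Proof of Lemma 4

Write $u=W\hat x$ and $\bar a=a-\hat a$. The vector $\bar a$ is supported on $\mathcal V$, so adding it changes neither penalty, and $\|W\bar a\|_N=o_P(1)$ by (19). Also

$$0\le F_{\mathcal S}(x)-F_{\hat T}(x)\le2A_3\sqrt{w(\hat T)}\,\|x\|_2=o(1)\|x\|_2.$$

The bounds of Lemma 3(i) and the optimality of $\hat x$ give

$$F_{\mathcal S}(\hat x+\bar a)\le F_{\hat T}(\hat x)+o_P(1)\le F_{\hat T}(x^0-\bar a)+o_P(1)\le F_{\mathcal S}(x^0)+o_P(1).$$

For every $x$ with $x_{\mathcal V}=a_{\mathcal V}$, expanding the square and using the optimality conditions at $x^0$ gives $\|W(x-x^0)\|_N^2\le F_{\mathcal S}(x)-F_{\mathcal S}(x^0)$. Taking $x=\hat x+\bar a$ proves the first claim.

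For the second, let $x^{(i)}$ minimize $F_{\mathcal S}(x)-(W_{i\cdot}^{\mathsf T}x)^2/N$ subject to $x_{\mathcal V}=a_{\mathcal V}$. It is a function of the other rows, so it is independent of $W_{i\cdot}$. Adding the optimality inequalities for $x^0$ and $x^{(i)}$ gives $|u_i^0|\le|W_{i\cdot}^{\mathsf T}x^{(i)}|$.

Apply Lemma 3(i) to the sample without observation $i$, with penalty constant $A_3N/(N-1)$. It shows that $\max_i\|x^{(i)}\|_2\le5M$ on the event of Lemma 1. By independence and (C1), for $C$ large,

$$P\big(|W_{i\cdot}^{\mathsf T}x^{(i)}|>C\sqrt{\log n},\ \|x^{(i)}\|_2\le5M\big)\le n^{-2}.$$

A union bound over $i$ completes the proof. ∎

### B.5. Proof of Lemma 5

Minimizing first over the unpenalized coordinates reduces (11) to a weighted Lasso with design $\Pi W$ and response

$$\Pi(Y-bD)=\Pi W\theta_{\hat T^c}+y_b+\Pi\{e+(\beta-b)v\},\qquad y_b=(\beta-b)\Pi Wg_{\hat T^c}.$$

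By (19) and (20), $\|y_b\|_N^2\le CK\lambda^2(b-\beta)^2$.

Apply (17) to $e$ and to $v$, with the vectors $\Pi W_{\cdot j}$. If $A_4$ is large enough, then with probability tending to one,

$$|\langle\Pi W_{\cdot j},e+(\beta-b)v\rangle_N|\le A_4\omega_j/2\qquad\text{for all $j$ and all }|b|\le M.$$

Let $\Delta=\Delta(b)$ and $Q=\mathrm{supp}(\theta)\setminus\hat T$. Since $\mathcal S\subseteq\hat T$, we have $|Q|\le k$. Comparing objective values at $\hat\theta(b)_{\hat T^c}$ and $\theta_{\hat T^c}$ gives

$$\|\Pi W\Delta\|_N^2\le2\langle y_b,\Pi W\Delta\rangle_N+A_4\|\Delta\|_\omega+2A_4\big(2\|\Delta_Q\|_\omega-\|\Delta\|_\omega\big).$$

Therefore

$$\tfrac12\|\Pi W\Delta\|_N^2+A_4\|\Delta\|_\omega\le2\|y_b\|_N^2+4A_4\lambda\sqrt k\,\|\Delta\|_2.$$

We have $\Pi W\Delta=Wx$ for some $x$ with $x_{\hat T^c}=\Delta$. By (19), $\|\Delta\|_2\le\|x\|_2\le C(\|\Pi W\Delta\|_N+\|\Delta\|_\omega)$. Substitute this bound. The term in $\|\Delta\|_\omega$ is absorbed because $\lambda\sqrt k\to0$, and the other term is handled by Young's inequality. This gives

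$$\|\Pi W\Delta\|_N^2+\|\Delta\|_\omega\le C\big(\|y_b\|_N^2+k\lambda^2\big).$$

The lemma follows because $\hat e(b)-\Pi\{e+(\beta-b)v\}=y_b-\Pi W\Delta$. ∎

### B.6. Proof of Lemma 6

Take $d_0$ disjoint blocks of $d'=\lfloor d/d_0\rfloor$ coordinates. In each block, independently, place one nonzero entry at a uniformly chosen position.

For two draws $f,f'$ and large $n$, we have $0\le f^{\mathsf T}f'\le1/8$. Integrating first over the $U_i$ gives

$$E_0\Big(\frac{dP_f}{dP_0}\frac{dP_{f'}}{dP_0}\Big)=E\exp\Big(f^{\mathsf T}f'\sum_i\chi_i^2\Big)\le(1-4f^{\mathsf T}f')^{-n/2}\le\exp(4nf^{\mathsf T}f').$$

Averaging over independent $f$ and $f'$ shows that one plus the $\chi^2$-divergence of the mixture from $P_0$ is at most

$$\{1+(d^\nu-1)/d'\}^{d_0}\le\exp(2d_0^2d^{\nu-1})\to1.$$

Hence the total variation distance tends to zero. ∎
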